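\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[top=2cm, bottom=2cm, left=2.3cm, right=2.3cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\adj}{adj}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Exact structure of matrices with low Kronecker rank for two block sizes}
\author{Claude}
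\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Writing a large matrix as a short sum of Kronecker products requires a choice of block size, and some matrices allow several unrelated choices. In this article, we describe these matrices. Let $a$ and $b$ be coprime, and let a matrix of size $n=ab$ have exact Kronecker ranks $r$ and $s$ for the block sizes $a$ and $b$. We prove that it is a discrete exponential spline: a product of two-point differences, of order at most $rs$, annihilates it outside $O((rs)^{10})$ blocks of size $\max(a,b)$, however large $n$ is. The order $rs$ cannot be lowered in general, and for comparable $a$ and $b$ the converse holds with polynomial bounds. It follows that the Kronecker rank is $O((rs)^{12})$ for every larger block size. For complex matrices and comparable sizes, it also follows that matrix-vector products take $(rs)^{O(1)}n\log n$ operations after precomputation. The structure theorem extends to tensors of any order, to any field and to any two rectangular block sizes, where the splines appear as the right factors of a sum of at most $rs$ Kronecker products.
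\end{abstract}

\section{Introduction}
This work concerns matrices that are short sums of Kronecker products in two different ways. Given block sizes $a$ and $b$, we ask which $n\times n$ matrices satisfy
\begin{equation}
\label{eq:two}
A=\sum_{i=1}^r X_i\otimes Y_i=\sum_{i=1}^s X_i'\otimes Y_i',
\end{equation}
where the $Y_i$ have size $a$, the $Y_i'$ have size $b$, and $r$ and $s$ are small. The least possible $r$ is the Kronecker rank of $A$ for the block size $a$.

For a fixed block size, Van Loan and Pitsianis \cite{VLP} reduced Kronecker decompositions to low rank decompositions of a rearranged matrix. Fuller, Espa\~nol and Kilmer \cite{FEK} recently related the rank to the structure of the blocks. Much less is known on how different block sizes interact, although this decides whether the sizes can be identified from the matrix. Cai, Chen and Xiao \cite{KoPA} select among dyadic sizes, and for deterministic matrices they assume a gap between the true size and all others. Voet and De Novellis \cite{VDN} compute all factorizations of a binary matrix and use them to choose the sizes in a sum of two Kronecker products. When one block size divides the other, they show that two factorizations merge into a longer one \cite[Lemma 3.8]{VDN}. They also give matrices that factorize for sizes that are not nested, and even for all sizes. They do not explain these coincidences, and they mention rectangular factors as an open direction.

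In one direction, it is familiar from quantized tensor formats that exponentials and polynomials have low rank for every block size \cite{Khoromskij,Oseledets}. Results in the other direction are scarce. Cheng \cite{Cheng} treats \eqref{eq:two} for $r=s=1$ when both right factors are identity matrices. The closest general statements come from combinatorics on words. The theorem of Fine and Wilf \cite{FW} describes words with two periods. Cobham \cite{Cobham} proved that a sequence generated by finite automata in two independent bases is eventually periodic. Semenov \cite{Semenov} extended this to several dimensions, and Bell \cite{Bell} to regular sequences, where linear dimension replaces the number of states. An explicit form, based on the proof of Krebs \cite{Krebs}, has bounds that are doubly exponential in the number of states \cite{MRSS}. These theorems of Cobham type assume a fixed rule that is valid at all powers of both bases. In \eqref{eq:two} there is only one finite matrix and only two block sizes.

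In this article, we show that two block sizes already determine the structure, exactly and with polynomial bounds. Extend $A$ by zero, and consider the two-point differences
\begin{equation*}
(\Delta_{v,\lambda}A)_{i,j}=A_{i,j}-\lambda A_{i-v_1,\,j-v_2},\qquad v\in\Z^2\setminus\{0\},\quad\lambda\neq0 .
\end{equation*}
For complex matrices and coprime sizes, our main result reads as follows.
\begin{quote}
\emph{Let $\gcd(a,b)=1$ and $n=ab$, and let $A$ satisfy \eqref{eq:two}. There is a composition of two-point differences, whose steps add up in absolute value to at most $rs$ in each coordinate, that annihilates $A$ outside $O((rs)^{10})$ blocks of size $\max(a,b)$.}
\end{quote}
The implied constant is absolute, and nothing is assumed on the entries or on the ratio $a/b$. Theorem \ref{th:main} covers tensors of any order, over any field, with any two rectangular block sizes. For comparable sizes, the description is also sufficient up to polynomial losses. It shows that $A$ is an exponential polynomial between a bounded number of strips of rational slope. It also shows that low rank for two coprime sizes forces low rank for all larger sizes.

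Two ideas behind the proof are borrowed. Krebs \cite{Krebs} played two block grids against each other to obtain local periods. Kari and Szabados \cite{KS} studied arrays of low complexity through annihilators that are products of binomials. In one dimension, local periods on overlapping intervals can be glued together. For matrices this fails, since a local recurrence in two variables leaves much freedom. We therefore construct one global annihilator by a dimension count, and then reduce it to a product of binomials by algebraic means.

The article is organized as follows. Section \ref{se:problem} fixes the notation and introduces discrete splines. Section \ref{se:structure} proves the structure theorem. Section \ref{se:splines} gives the converse, the bound for other block sizes and the piecewise description. Section \ref{se:applications} presents two applications, to fast matrix-vector products and to the block sizes of Kronecker graphs. Section \ref{se:conclusion} concludes.

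\section{Problem description}
\label{se:problem}
Throughout, $\K$ is an algebraically closed field. Ranks are unchanged by field extensions, so real matrices and matrices over finite fields are included. The integer $d\ge1$ is the order of the tensors, and $d=2$ for matrices. \emph{All constants implied by $O(\cdot)$ depend only on $d$.}

A \emph{size} is a vector of $d$ positive integers, and a single integer stands for a vector with equal entries. Products, quotients, inequalities, $\gcd$, $\lcm$, $\min$ and $\max$ of vectors are taken componentwise. We write $[p,q)=\{t\in\Z^d: p\le t<q\}$, and similarly $[p,q]$.

An \emph{array} is a finitely supported map $f\colon\Z^d\to V$, where $V$ is a finite dimensional vector space over $\K$. It is \emph{scalar} if $V=\K$. A tensor of size $n$ is a scalar array supported in $[0,n)$. We identify $f$ with the Laurent polynomial $\sum_t f(t)x^t$, where $x^t=x_1^{t_1}\cdots x_d^{t_d}$. Scalar arrays then form the ring $\K[x_1^{\pm1},\dots,x_d^{\pm1}]$. It has unique factorization, its units are the nonzero monomials, and it acts on arrays by convolution:
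\begin{equation*}
(\pi f)(t)=\sum_\alpha\pi(\alpha)f(t-\alpha).
\end{equation*}
For $f\ne0$, we denote by $\deg_jf$ the difference between the largest and the smallest exponent of $x_j$ in $f$. If also $\pi\neq0$, then $\pi f\neq0$ and $\deg_j(\pi f)=\deg_j\pi+\deg_jf$. Finally, we set $\pi^{[a]}=\pi(x_1^{a_1},\dots,x_d^{a_d})$. If $X$ is scalar and $Y$ has size $a$, their Kronecker product is
\begin{equation*}
X\otimes Y=X^{[a]}\,Y .
\end{equation*}

\begin{definition}[Kronecker rank]
The \emph{$a$-cell} of index $k\in\Z^d$ is the set $ak+[0,a)$, and the corresponding \emph{$a$-block} of $f$ is $(f(ak+u))_{u\in[0,a)}$. The \emph{Kronecker rank} $\rk_af$ is the dimension of the span of the $a$-blocks of $f$.
\end{definition}

Equivalently, $\rk_af$ is the least number of terms in a decomposition $f=\sum_iX_i\otimes Y_i$ with the $Y_i$ supported in $[0,a)$. A decomposition is minimal if and only if both families $(X_i)$ and $(Y_i)$ are linearly independent. When $a$ does not divide the size of a tensor, the definition amounts to padding it with zeros. The next lemma bounds the span of windows that straddle several cells.

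\begin{lemma}
\label{lem:windows}
Let $E$ be contained in a translate of $[0,Ca)$, where $C$ is a positive integer. As $t$ runs through a residue class modulo $a$, the windows $(f(t+u))_{u\in E}$ span a space of dimension at most $(C+1)^d\rk_af$. In particular, $\rk_a(\pi f)\le3^d\rk_af$ if $\pi$ is supported in $[0,a)$.
\end{lemma}
\begin{proof}
The set $t+E$ meets at most $(C+1)^d$ cells, in a pattern that only depends on the residue of $t$. The part of the window in each cell is the image of an $a$-block under a fixed linear map. For the last claim, each $a$-block of $\pi f$ is a fixed linear image of a window with $E=[-a,a)$.
\end{proof}

Two ranks always control the rank at the least common multiple.

\begin{lemma}
\label{lem:lcm}
If $f$ is scalar and $\ell=\lcm(a,b)$, then $\rk_\ell f\le\rk_af\cdot\rk_bf$.
\end{lemma}
\begin{proof}
The \emph{pivot} of a nonzero scalar array is the lexicographically first point of its support. By Gaussian elimination, the dimension of a space of scalar arrays is the number of distinct pivots of its elements. Let $t$ be the pivot of a linear combination $w$ of $\ell$-blocks of $f$. The $a$-block of $w$ containing $t$ lies in the span of the $a$-blocks of $f$ and has pivot $t\bmod a$. Thus $t\bmod a$ takes at most $\rk_af$ values. Likewise, $t\bmod b$ takes at most $\rk_bf$ values, and the two residues determine $t\in[0,\ell)$.
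\end{proof}

It is therefore enough to understand a single $\ell$-block. The answer involves the following class of arrays.

\begin{definition}[Stencil]
A \emph{binomial} is a unit multiple of $1-\lambda x^v$, where $\lambda\ne0$ and $v\ne0$. A \emph{stencil} is a finite, possibly empty, product $\Delta=\prod_i(1-\lambda_ix^{v_i})$ of such factors. Its \emph{order} is $\max_j\deg_j\Delta=\max_j\sum_i|v_{i,j}|$.
\end{definition}

\begin{definition}[Discrete spline]
An array $f$ is a \emph{discrete spline} of order $D$ and step $g$, with $N$ knots of size $M$, if there is a stencil $\Delta$ of order at most $D$ such that $\Delta^{[g]}f$ is supported in at most $N$ cells of size $M$. These cells are the \emph{knots}. The step is $1$ unless stated otherwise.
\end{definition}

The name refers to discrete truncated powers \cite{DM} and exponential box splines \cite{Ron}, which are reduced to point masses by products of directional differences or derivatives. Here the point masses are replaced by blocks. The next three examples show why the definition takes this form. In each of them $d=2$, the integers $a<b$ are coprime and $n=ab$.

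\begin{example}
A Toeplitz matrix with bandwidth less than $a$ has rank at most $3$ for both block sizes. The stencil $1-x_1x_2$ annihilates it except near the two ends of the diagonal. The lower triangular matrix of ones has rank at most $2$ for both sizes. The stencil $(1-x_1)(1-x_2)(1-x_1x_2)$ annihilates it except near the three corners of the triangle.
\end{example}

\begin{example}
\label{ex:corner}
Any nonzero matrix supported in $[0,a)$ has rank $1$ for both sizes. Hence the knots cannot be reduced to single entries.
\end{example}

\begin{example}
\label{ex:sharp}
Let $r\mid b$, $s\mid a$ and $a\ge rs$. Let $A$ be the diagonal matrix with $A_{ii}=1$ if $rs\mid i$, and $A_{ii}=0$ otherwise. Its $k$th diagonal $a$-block is determined by $ka\bmod rs$, which takes $r$ values. Thus $\rk_aA=r$, and similarly $\rk_bA=s$. If $\Delta$ has order less than $rs$, no cancellation occurs in the product $\Delta A$, whose support then meets at least $a/2$ cells of size $b$. A number of knots independent of $n$ therefore requires order at least $rs$.
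\end{example}

\section{Arrays with two decompositions}
\label{se:structure}
We first treat coprime sizes. Until Theorem \ref{th:main}, we assume that
\begin{equation}
\label{eq:standing}
\gcd(a,b)=1,\qquad f\neq0,\qquad \supp f\subseteq[0,ab),\qquad \rk_af\le r,\qquad\rk_bf\le s .
\end{equation}
The values of $f$ may be vectors, which will later absorb a common divisor of the sizes. We set
\begin{equation*}
m=\min(a,b),\qquad M=\max(a,b),\qquad\mu=m_1\cdots m_d .
\end{equation*}
Let $\mathcal P$ be the space of scalar arrays supported in $[0,m)$, so that $\dim\mathcal P=\mu$. For $E\subseteq\Z^d$, define
\begin{equation*}
\Ann(E)=\{\pi\in\mathcal P:\pi f=0\text{ on }E\},\qquad h(E)=\mu-\dim\Ann(E).
\end{equation*}
The function $h$ is monotone and subadditive. It is small when $f$ obeys many linear recurrences on $E$. Our first goal is a single recurrence that holds on all but a few $M$-cells. It rests on the following count.

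\begin{lemma}
\label{lem:table}
Consider a $\mu\times\mu$ table of vectors. Suppose that each row spans a space of dimension at most $\rho$ and each column a space of dimension at most $\sigma$, where $\rho,\sigma\geq1$. For $\varepsilon>0$, there are at most $4\rho\sigma/\varepsilon^2$ pairwise disjoint sets of positions, each of whose entries span a space of dimension greater than $\varepsilon\mu$.
\end{lemma}
\begin{proof}
Set $\theta=2\rho\sigma/\varepsilon$ and let $W_1,\dots,W_\mu$ be the spans of the columns. Start with $U=\{0\}$. As long as some row has more than $\theta$ entries outside $U$, add the span of that row to $U$. Each step increases $\sum_j\dim(U\cap W_j)$ by more than $\theta$, and this sum never exceeds $\sigma\mu$. The process therefore stops with $\dim U\le\rho\sigma\mu/\theta=\varepsilon\mu/2$. At that point, at most $\theta\mu$ entries lie outside $U$. Each of the given sets contains more than $\varepsilon\mu/2$ of them, so there are at most $2\theta/\varepsilon$ sets.
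\end{proof}

\begin{definition}[Light size]
A size $c$ is \emph{$\kappa$-light} if, for all $\beta\in\Z^d$ and $\varepsilon>0$,
\begin{equation*}
\#\{k\in\Z^d: h(\beta+Mk+[0,c))>\varepsilon\mu\}\le\kappa/\varepsilon^2 .
\end{equation*}
\end{definition}

\begin{lemma}
\label{lem:light}
The size $m$ is $O(rs)$-light.
\end{lemma}
\begin{proof}
Let $w_t=(f(t+u))_{u\in[0,m)}$. Then $h(\beta+Mk+[0,m))$ is the dimension of the span of the vectors $w_t$ with
\begin{equation*}
t=\beta+Mk-\alpha,\qquad\alpha\in[0,m).
\end{equation*}
It vanishes unless $-m<\beta+Mk<mM+m$, which confines each $k_j$ to at most $3m_j$ consecutive values. At the cost of a factor $3^d$, we may restrict $k$ to a translate of $[0,m)$.

There are then $\mu^2$ pairs $(k,\alpha)$. The coordinate $t_j$ takes at most $m_j$ values modulo $M_j$ and at most $m_j$ values modulo $m_j$. Since $\{a_j,b_j\}=\{m_j,M_j\}$, the point $t$ takes at most $\mu$ values modulo $a$ and at most $\mu$ values modulo $b$. By coprimality, these two residues determine $t$ modulo $mM$, which determines $\alpha$ and then $k$. Thus the $w_t$ fill a $\mu\times\mu$ table with rows indexed by $t\bmod a$ and columns by $t\bmod b$. By Lemma \ref{lem:windows}, we may apply Lemma \ref{lem:table} with $\rho=2^dr$ and $\sigma=2^ds$, taking one set of positions for each $k$.
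\end{proof}

The boxes of size $m$ may be far smaller than the $M$-cells, and their recurrences may differ from box to box. The next lemma removes both defects.

\begin{lemma}
\label{lem:stretch}
Let $(p,q,\rho,\sigma)$ be either $(a,b,r,s)$ or $(b,a,s,r)$. Let $c$ be a $\kappa$-light size with $m\le c\le p$, and set $c'=\max(c,q)$. For all $\beta\in\Z^d$ and $\varepsilon>0$, there is a subspace $\mathcal Q\subseteq\mathcal P$ of codimension at most $\varepsilon\mu$ such that
\begin{equation}
\label{eq:stretch}
\mathcal Q\subseteq\Ann(\beta+Mk+[0,c'))
\end{equation}
for all but $O(\kappa\rho^2\sigma/\varepsilon^2)$ indices $k$. In particular, $c'$ is $O(\kappa\rho^2\sigma)$-light.
\end{lemma}
\begin{proof}
Let $J=\{j:q_j>p_j\}$. The assumptions give
\begin{equation*}
c_j=p_j,\quad c_j'=q_j=M_j\quad(j\in J),\qquad\qquad q_j\le c_j=c_j',\quad p_j=M_j\quad(j\notin J).
\end{equation*}
Consider the patches $E_i=\beta+pi+[-c,2c)$ for $i\in\Z^d$. The values of $\pi f$ on $E_i$ are a fixed bilinear function of $\pi\in\mathcal P$ and of the window of $f$ on $E_i-[0,m)$. By Lemma \ref{lem:windows}, these windows span a space of dimension at most $5^d\rho$. Set $\eta=\varepsilon/(5^d\rho)$, call $E_i$ \emph{good} if $h(E_i)\le\eta\mu$, and let
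\begin{equation*}
\mathcal Q=\bigcap_{E_i\text{ good}}\Ann(E_i).
\end{equation*}
In this intersection, it suffices to keep good patches whose windows form a basis for the span of all good windows. Hence $\mathcal Q$ has codimension at most $5^d\rho\,\eta\mu=\varepsilon\mu$.

Let $Z$ be the union of the supports of $\pi f$ over $\pi\in\mathcal Q$. It meets no good patch. Since $Z$ is finite and $\K$ is infinite, $Z=\supp(\pi_0f)$ for some $\pi_0\in\mathcal Q$. By Lemma \ref{lem:windows}, the $q$-blocks of $\pi_0f$ span a space of dimension at most $3^d\sigma$. Choose a set $T\subseteq[0,q)$ of at most $3^d\sigma$ positions such that no nonzero element of this space vanishes on $T$. Then every $q$-cell that meets $Z$ contains a point of $Z$ whose residue modulo $q$ lies in $T$.

Suppose that \eqref{eq:stretch} fails for $k$, so that some $t\in Z$ lies in $\beta+Mk+[0,c')$. Pick $t'\in Z$ in the $q$-cell of $t$, with residue in $T$. Define $z$ and $i$ by
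\begin{equation*}
z_j=t_j',\quad i_j=\lfloor(t'_j-\beta_j)/p_j\rfloor\quad(j\in J),\qquad\qquad z_j=\beta_j+M_jk_j,\quad i_j=k_j\quad(j\notin J).
\end{equation*}
As $|t_j-t_j'|<q_j$ for all $j$, we have $t'\in E_i\subseteq z+[-2c,2c)$. The patch $E_i$ is not good, so $h(z+[-2c,2c))>\eta\mu$. One of the $4^d$ translates of $[0,c)$ that tile this box then has $h>4^{-d}\eta\mu$. Moreover, $z$ belongs to one of at most $|T|$ residue classes modulo $M$. Since $c$ is $\kappa$-light, there are $O(\kappa\sigma/\eta^2)$ possible points $z$. Finally, $z$ determines $k_j$ for $j\notin J$, and leaves at most three values of $k_j$ for $j\in J$.
\end{proof}

\begin{corollary}
\label{cor:weak}
There is a nonzero $\pi\in\mathcal P$ such that $\pi f$ is supported in $N_0=O((rs)^4)$ cells of size $M$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:light}, and Lemma \ref{lem:stretch} with $p=a$ and $c=m$, the size $b$ is $O(r^3s^2)$-light. Apply Lemma \ref{lem:stretch} again with $p=c=b$, $\beta=0$ and $\varepsilon=1/2$. Then $c'=M$ and $\mathcal Q\ne\{0\}$.
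\end{proof}

So far, $\pi$ has no particular shape and may have as many coefficients as a whole block. The next lemma trades it for a short recurrence between blocks.

\begin{lemma}
\label{lem:cramer}
Let $\pi\neq0$ be supported in $[0,a)$, and let $K$ be the set of indices of the $a$-cells that meet $\supp(\pi f)$. There is a nonzero scalar array $P$, supported in $[0,r]$, such that $P^{[a]}f$ is supported in the $a$-cells with indices in $K+[0,r-1]$.
\end{lemma}
\begin{proof}
Write $f=\sum_{i=1}^{r'}X_i^{[a]}Y_i$, where $r'\le r$ and the $Y_i$ are linearly independent and supported in $[0,a)$. The arrays with values in $V$ form a free module over the ring $R$ of Laurent polynomials in $y_j=x_j^{a_j}$. A basis consists of the products of a basis of $V$ with the monomials $x^\alpha$, $\alpha\in[0,a)$. The $Y_i$ have constant coordinates in this basis, so they are independent over $R$. Multiplication by $\pi$ is injective and $R$-linear, so the $\pi Y_i$ are also independent over $R$.

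The matrix whose columns are the coordinates of the $\pi Y_i$ thus has a nonsingular $r'\times r'$ submatrix $B$. Its entries have exponents in $\{0,1\}^d$. Put $X=(X_1(y),\dots,X_{r'}(y))^T$. The entries of $BX$ are coordinates of $\pi f$, so they are supported in $K$. With $P=\det B$, the entries of $PX=\adj(B)\,BX$ are supported in $K+[0,r-1]$. The claim follows from $P^{[a]}f=\sum_i(PX_i)^{[a]}Y_i$.
\end{proof}

We apply Lemma \ref{lem:cramer} to the $\pi$ of Corollary \ref{cor:weak}, once for $a$ and once for $b$. This gives $P$ supported in $[0,r]$ and $Q$ supported in $[0,s]$. We set
\begin{equation*}
\Gamma=\gcd\bigl(P^{[a]},Q^{[b]}\bigr),
\end{equation*}
normalized so that the smallest exponent of each variable is zero. The next lemma shows that $\Gamma$ still annihilates $f$ outside a few boxes.

\begin{lemma}
\label{lem:gcd}
There are nonzero arrays $\psi_\nu$ and positive integers $N_\nu$ such that
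\begin{equation*}
\Gamma f=\sum_\nu\psi_\nu,\qquad \deg_j\psi_\nu=O(rsN_\nu M_j)\ \text{ for all }j,\qquad\sum_\nu N_\nu\le N_0 .
\end{equation*}
\end{lemma}
\begin{proof}
Let $L=\max(r,s)$ and write $P^{[a]}=\Gamma G_1$ and $Q^{[b]}=\Gamma G_2$. The cofactors $G_1,G_2$ are coprime and supported in $[0,LM]$. Enlarge each of the $N_0$ cells of Corollary \ref{cor:weak} by $(L+1)M$ on all sides. By Lemma \ref{lem:cramer}, the resulting boxes $B_i$ cover the supports of $\phi_1=P^{[a]}f$ and $\phi_2=Q^{[b]}f$.

Join $B_i$ and $B_{i'}$ whenever $B_i+[0,LM]$ meets $B_{i'}+[0,LM]$. Let $S_\nu$ be the union of the boxes in the $\nu$th connected component, and let $N_\nu$ be their number. Then $S_\nu$ has width $O(LN_\nu M_j)$ in the $j$th coordinate, and the sets $S_\nu+[0,LM]$ are pairwise disjoint. The identity $G_2\phi_1=G_1\phi_2$ therefore splits into
\begin{equation*}
G_2\,\phi_{1,\nu}=G_1\,\phi_{2,\nu},
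\end{equation*}
where $\phi_{i,\nu}$ is the part of $\phi_i$ supported in $S_\nu$. By unique factorization, applied in each coordinate of $V$, we have $\phi_{1,\nu}=G_1\psi_\nu$ for some array $\psi_\nu$. Summing over $\nu$ and cancelling $G_1$ gives $\Gamma f=\sum_\nu\psi_\nu$. After discarding zero terms, $\deg_j\psi_\nu\le\deg_j\phi_{1,\nu}$ gives the bound.
\end{proof}

It remains to determine the shape of $\Gamma$. We first bound its degree and then examine its factors.

\begin{lemma}
\label{lem:degree}
For all $j$, we have $\deg_j\Gamma\le rs$.
\end{lemma}
\begin{proof}
Assume that $\deg_j\Gamma>0$, and let $\mathbb F$ be the field of rational functions in the other variables. The algebra $\mathbb F[x_j^{\pm1}]/(\Gamma)$ has dimension $\deg_j\Gamma$ over $\mathbb F$. In this algebra, $x_j^{a_j}$ and $x_j^{b_j}$ are roots of nonzero polynomials of degrees at most $r$ and $s$. They therefore generate a subalgebra of dimension at most $rs$. They are units of a finite dimensional algebra, so this subalgebra contains their inverses. Since $\gcd(a_j,b_j)=1$, it contains $x_j^{\pm1}$ and is the whole algebra.
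\end{proof}

In the next lemma, $a_j^*$ denotes the largest divisor of $a_j$ that is not a multiple of the characteristic of $\K$. In characteristic zero, $a_j^*=a_j$. The lemma does not use \eqref{eq:standing}.

\begin{lemma}
\label{lem:binomial}
Let $P\ne0$ be a scalar array supported in $[0,r]$. Let $\omega$ be an irreducible factor of $P^{[a]}$ of degree at most $D$ in each variable. If $\omega$ is not a binomial, then $a_j^*\le2rD^2$ for every $j$ with $\deg_j\omega>0$.
\end{lemma}
\begin{proof}
If the support of $\omega$ lies on a line, then $\omega$ is a unit times a polynomial in one monomial $x^v$. As $\K$ is algebraically closed, $\omega$ is then a binomial. Otherwise, there are two nonparallel differences $v,w$ of points of its support, with $v_j\ne0$. Since $v_jw-w_jv\ne0$, there is an index $l\neq j$ for which $\delta=|v_jw_l-v_lw_j|$ is nonzero. In particular, $\deg_l\omega>0$ and $\delta\le2D^2$.

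Consider the substitutions $(x_j,x_l)\mapsto(\zeta x_j,\xi x_l)$ with $\zeta^{a_j}=\xi^{a_l}=1$. They form a group of order $a_j^*a_l^*$ that fixes $P^{[a]}$ and preserves supports. If one of them maps $\omega$ to an associate, the associate is a scalar multiple, and so
\begin{equation*}
\zeta^{v_j}\xi^{v_l}=\zeta^{w_j}\xi^{w_l}=1 .
\end{equation*}
The solutions of this system are characters of a group of order $\delta$, so there are at most $\delta$ of them. Hence $P^{[a]}$ has at least $a_j^*a_l^*/\delta$ pairwise nonassociate irreducible factors of positive degree in $x_l$.

Now regard $P^{[a]}$ as a polynomial in $x_l$ over the field of rational functions in the other variables. By Gauss's lemma, these factors remain pairwise coprime, and each of them has a nonzero root in an algebraic closure. On the other hand, $P^{[a]}$ has degree at most $r$ in $x_l^{a_l}$, so it has at most $ra_l^*$ distinct nonzero roots. Thus $a_j^*\le r\delta$.
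\end{proof}

We can now prove the main result, for arbitrary block sizes.

\begin{theorem}
\label{th:main}
Let $A$ be a nonzero tensor of order $d$ and size $n$ over $\K$, and let $a$ and $b$ be any two sizes dividing $n$. Set $r=\rk_aA$, $s=\rk_bA$, $g=\gcd(a,b)$ and $\ell=\lcm(a,b)$. Then
\begin{equation*}
A=\sum_{i=1}^{k}X_i\otimes S_i,\qquad k\le rs,
\end{equation*}
where each $S_i$ has size $\ell$ and is a discrete spline of order $rs$ and step $g$, with $O((rs)^{5d})$ knots of size $\max(a,b)$. If $n=\ell$, then $A$ itself is such a spline.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:lcm}, there is a decomposition with $k\le rs$ in which the $S_i$ are $\ell$-blocks of $A$. Let $S$ be one of them, and let $f(t)$ be the $g$-block of $S$ of index $t$. The array $f$ satisfies \eqref{eq:standing} for the sizes $a/g$ and $b/g$, and multiplying $f$ by $\Delta$ amounts to multiplying $S$ by $\Delta^{[g]}$. It thus suffices to show that, under \eqref{eq:standing}, $f$ is a discrete spline of order $rs$ with $O((rs)^{5d})$ knots of size $M$.

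Up to a unit, write $\Gamma=\Omega\Delta$, where the stencil $\Delta$ collects the irreducible factors that are binomials. By Lemma \ref{lem:degree}, $\Delta$ has order at most $rs$. We may take $\Omega$ to be a polynomial in the variables with indices in $I=\{j:\deg_j\Omega>0\}$. For each $j\in I$, one of the coprime integers $a_j,b_j$ is not a multiple of the characteristic. Lemma \ref{lem:binomial}, applied to $P^{[a]}$ or to $Q^{[b]}$ with $D=rs$, gives $m_j\le2(rs)^3$. Since $\deg_j(\Delta f)\le m_jM_j+rs$, the $j$th index of the $M$-cells that meet $\supp(\Delta f)$ takes $O((rs)^3)$ values. If $|I|=d$, the proof is complete.

Otherwise, note that multiplication by $\Omega$ acts injectively on each slice obtained by fixing the coordinates outside $I$. The supports of $\Delta f$ and $\Omega\Delta f$ therefore have the same projection onto these coordinates. By Lemma \ref{lem:gcd}, the number of $M$-cells that meet $\supp(\Delta f)$ is at most
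\begin{equation*}
O\Bigl((rs)^{3|I|}\sum_\nu(rsN_\nu)^{d-|I|}\Bigr)=O\bigl((rs)^{3|I|}(rsN_0)^{d-|I|}\bigr)=O\bigl((rs)^{5d}\bigr).\qedhere
\end{equation*}
\end{proof}

Example \ref{ex:sharp} shows that the order $rs$ is optimal whenever $r$ and $s$ are coprime.

\begin{remark}
For square blocks, each $S_i$ has side $\ell$, which is $\min(a,b)/g$ times the side of a knot. The theorem is thus informative when this ratio is large compared with $(rs)^5$. When $a$ divides $b$, the ratio is $1$ and the spline property says nothing. This is as it should be, since the middle factor of a product $X\otimes S\otimes Y$ is arbitrary.
\end{remark}

\begin{remark}
A Boolean sum of $r$ Kronecker products of binary matrices has fewer than $2^r$ distinct nonzero blocks. Theorem \ref{th:main} therefore also applies to sparsity patterns with two short Boolean decompositions, with $2^r$ and $2^s$ in place of $r$ and $s$.
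\end{remark}

\section{Discrete splines}
\label{se:splines}
In this section, we draw consequences from the spline property. The first one is a converse to Theorem \ref{th:main}.

\begin{lemma}
\label{lem:converse}
Let $f$ be a discrete spline of order $D$ and step $g$ with $N$ knots of size $M$. If $e=cg$ for a positive integer $c$, then
\begin{equation*}
\rk_ef\le N\prod_{j=1}^d\bigl(\lceil M_j/e_j\rceil+2D+1\bigr).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\Delta=\prod_i(1-\lambda_ix^{v_i})$ be the stencil of $f$, and set $\Theta=\prod_i(1-\lambda_i^cx^{v_i})$. Then
\begin{equation*}
\Theta^{[e]}=\Delta^{[g]}\prod_i\sum_{l=0}^{c-1}\lambda_i^lx^{lgv_i},
\end{equation*}
and the last product is supported in $[-De,De]$. The stated bound therefore holds for the number of nonzero $e$-blocks of $\Theta^{[e]}f$, and hence for its rank. If $f=\sum_iX_i\otimes Y_i$ is a minimal decomposition for the size $e$, then so is $\Theta^{[e]}f=\sum_i(\Theta X_i)\otimes Y_i$. The two ranks are thus equal.
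\end{proof}

Voet and De Novellis \cite{VDN} call a matrix maximal if it factorizes for all block sizes. For short sums, the next theorem shows that two sizes already control a whole range of others.

\begin{theorem}
\label{th:sizes}
In the setting of Theorem \ref{th:main}, let $e=cg$ for a positive integer $c$, and assume that $e\ge\max(a,b)$.
\begin{enumerate}[noitemsep]
\item If $e$ divides $\ell$, then $\rk_eA=O((rs)^{6d+1})$.
\item If $n=\ell$, then $\rk_eA=O((rs)^{6d})$, whether or not $e$ divides $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:converse} gives $\rk_eS_i=O((rs)^{6d})$, which proves the second claim. If $e$ divides $\ell$, every $e$-block of $A$ is a linear combination of $e$-blocks of the $S_i$, which proves the first.
\end{proof}

By Example \ref{ex:corner}, no such bound holds in general for sizes much smaller than $a$ and $b$. For comparable sizes, we obtain a characterization up to polynomial losses.

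\begin{corollary}
\label{cor:equivalence}
Let $a<b\le2a$ be coprime integers, and let $A$ be a nonzero matrix of size $ab$. Each of the following quantities is bounded by a fixed polynomial in each of the others:
\begin{enumerate}[noitemsep]
\item the larger of $\rk_aA$ and $\rk_bA$;
\item the least $N$ such that $A$ is a discrete spline of order $N$ with $N$ knots of size $b$;
\item the maximum of $\rk_eA$ over all integers $e\ge a$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{th:main} bounds the second quantity in terms of the first, and Lemma \ref{lem:converse} bounds the third in terms of the second. The first is at most the third.
\end{proof}

We now describe the entries of a matrix spline, so let $d=2$. Group the factors of a stencil by direction as $\Delta=\prod_v\Delta_v$. Here $v$ runs through pairwise nonparallel primitive vectors, and $\Delta_v$ is a Laurent polynomial in $x^v$. If $\Delta=1$, we use the single direction $v=(1,0)$. The next lemma is a partial fraction expansion of the kind used for vector partition functions. We include the proof to keep track of the degrees.

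\begin{lemma}
\label{lem:fractions}
Let $\Delta$ have order at most $D\ge1$, and let $j\in\{1,2\}$. There are a nonzero $p_j\in\K[x_j^{\pm1}]$ and scalar arrays $c_v$, all with exponents of absolute value $O(D^4)$, such that $p_j=\sum_vc_v\,\Delta/\Delta_v$. Consequently, for every array $f$ there are arrays $f_v$ with
\begin{equation}
\label{eq:split}
p_jf=\sum_vf_v,\qquad\Delta_vf_v=c_v\,\Delta f .
\end{equation}
\end{lemma}
\begin{proof}
By symmetry, let $j=1$. Consider two factors $1-U$ and $1-W$ of $\Delta$, where $U=\lambda x^u$ and $W=\lambda'x^w$ have nonparallel exponents. The element
\begin{equation*}
1-U^{w_2}W^{-u_2}=(1-U^{w_2})+U^{w_2}(1-W^{-u_2})
\end{equation*}
is a binomial in $x_1$ alone. The right-hand side is a combination of $1-U$ and $1-W$ whose coefficients have exponents $O(D^2)$. Let $p_1$ be the product of these binomials over all such pairs. There are $O(D^2)$ pairs, because $\Delta$ has at most $2D$ factors. Expand the product of the right-hand sides. Each term contains one factor from every nonparallel pair, so the factors missing from it are all parallel. Each term is therefore a multiple of some $\Delta/\Delta_v$, which proves the identity. For \eqref{eq:split}, take $f_v=c_v(\Delta/\Delta_v)f$.
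\end{proof}

\begin{corollary}
\label{cor:pieces}
Let $a<b$ be coprime integers, and let $A\neq0$ be a complex matrix of size $ab$ with $\rk_aA=r$ and $\rk_bA=s$. There are $O((rs)^{11})$ strips of width $O(b+(rs)^4)$, parallel to integer vectors with entries of absolute value at most $rs$, with the following property. On every rectangle of indices that avoids the strips, $A_{ij}$ is a linear combination of $O((rs)^8)$ fixed functions of the form $i^{\alpha}j^{\beta}\lambda^i\xi^j$.
\end{corollary}
\begin{proof}
Apply \eqref{eq:split} to $A$ and the stencil of Theorem \ref{th:main}, with $D=rs$. Multiplication by $\Delta_v$ acts injectively on each line parallel to $v$. Thus $f_v$ vanishes on every such line that misses the support of $c_v\Delta A$. Taking one strip for each knot and each direction, we find that $p_1A$ and $p_2A$ vanish outside the strips. Widen the strips by $O(D^4)$. On a rectangle that avoids them, each column then satisfies the recurrence given by $p_1$, and each row the recurrence given by $p_2$. The submatrix therefore lies in the tensor product of the two solution spaces, each of dimension $O(D^4)$.
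\end{proof}

The strips contain at most a fraction $(2rs)^{O(1)}/a$ of the entries. For a sparse matrix they may contain all the nonzero entries, and these are still described by Theorem \ref{th:main}.

\section{Applications}
\label{se:applications}
In this section, $d=2$ and $\K=\C$.

\subsection{Fast matrix-vector products}
Consider a Kronecker product of two dense matrices of size about $\sqrt n$. Applying it to a vector by the usual reshaping takes of the order of $n^{3/2}$ operations. Further nested factorizations reduce this cost because they yield a longer product. Coprime sizes need not yield a longer product, but they bring the cost down to that of a fast Fourier transform. The argument follows the treatment of matrices of low displacement rank \cite{KKM}, one direction at a time.

\begin{theorem}
\label{th:fast}
Let $a<b$ be coprime integers and $n=ab$. Let $A\in\C^{n\times n}$ be nonzero, with $\rk_aA=r$ and $\rk_bA=s$. After a precomputation that depends only on $A$, the product $Az$ can be computed for any $z\in\C^n$ with
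\begin{equation*}
(2rs)^{O(1)}\,(n\log n+b^2)
\end{equation*}
arithmetic operations. If $b\le2a$, this is $(2rs)^{O(1)}\,n\log n$.
\end{theorem}
\begin{proof}
Let $D=rs$, and let $\Delta$ and $N=O(D^{10})$ be the stencil and the number of knots given by Theorem \ref{th:main}. Extend $z$ by zero and write $f\cdot z=\sum_{i,j}f(i,j)z_jx_1^i$. By \eqref{eq:split}, $p_1\,(A\cdot z)=\sum_vf_v\cdot z$. Exact division by $p_1$ costs $O(D^4(n+D^4))$ operations and there are at most $2D$ directions. It thus suffices to compute one term $f_v\cdot z$. The array $G=\Delta_vf_v$ is a sum of $N$ pieces, each supported in a square of side $H=O(b+D^4)$.

If $v=\pm(1,0)$, then $\Delta_v\,(f_v\cdot z)=G\cdot z$. We compute the right-hand side with $O(NH^2)$ operations and divide by $\Delta_v$.

Otherwise, we may assume that $v_2>0$. After moving a unit into $G$, we have $\Delta_v=\chi(x^v)$ for a polynomial $\chi$ with $\chi(0)=1$. As a polynomial in $x_2$, the array $\chi(x^v)$ has degree at most $D$, and its leading coefficient is a unit of $\C[x_1^{\pm1}]$. Factor the lowest power of $x_2$ out of each piece of $G$ and divide the piece by $\chi(x^v)$ with remainder. The division only moves entries in the direction $v$, within the $H$ columns of the piece. Quotient and remainder are therefore supported in a rectangle of size $O(DH)\times H$, and the remainder has at most $D$ nonzero columns. Writing $1/\chi(y)=\sum_{i\ge0}\gamma_iy^i$, we obtain the identity
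\begin{equation*}
f_v=F+\sum_{l}R_l(x_1)\,x_2^{k_l}\sum_{i\ge0}\gamma_i\,x^{iv}
\end{equation*}
of formal Laurent series in $x_2$. Here $F$ has $O(NDH^2)$ nonzero entries, $l$ takes at most $ND$ values, and $\deg_1R_l=O(DH)$. These data are precomputed, and $F\cdot z$ is computed directly. The $l$th term contributes
\begin{equation*}
R_l(x_1)\sum_{i\ge0}\gamma_i\,z_{k_l+iv_2}\,x_1^{iv_1}.
\end{equation*}
At most $n$ consecutive values of $i$ occur. This is thus a product of two Laurent polynomials of degree $O(D(n+H))$, which we compute by the fast Fourier transform. Adding up the costs gives the bound. Finally, $b\le2a$ implies $b^2\le2n$.
\end{proof}

\subsection{Block sizes of Kronecker graphs}
A Kronecker graph \cite{Leskovec} has the adjacency matrix $X^{\otimes t}$, where the initiator $X$ is a nonzero binary matrix of size $k\ge2$. Its rank is $1$ for the block sizes $k,k^2,\dots,k^t$. We now ask what happens for a size coprime to $k$. Call $X$ \emph{trivial} if its ones form a single entry, a full row, a full column, the diagonal, the antidiagonal or the whole matrix. The next theorem shows that, for every other initiator, the rank grows like a power of the block size.

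\begin{theorem}
\label{th:graphs}
If $X$ is trivial, then $\rk_bX^{\otimes t}\le64$ for all positive integers $b$ and $t$. Otherwise, there is a constant $c_k>0$, depending only on $k$, such that
\begin{equation*}
\rk_b\bigl(Y\otimes X^{\otimes t}\bigr)\ge c_k\,b^{1/(8\log_2k)}
\end{equation*}
for every nonzero matrix $Y$, including $Y=(1)$, and every $b\le k^{t/2}$ coprime to $k$.
\end{theorem}
\begin{proof}
If $X$ is trivial, then $X^{\otimes t}$ has a pattern of the same kind. It is a discrete spline of order $1$ with $4$ knots of size $1$, and Lemma \ref{lem:converse} applies.

Let $X$ be nontrivial and set $F_j=X^{\otimes j}$, with $F_0=1$. Choose $i$ such that $a=k^i\le b<k^{i+1}$. Since $2i\le t$, a nonzero multiple of $F_{2i}$ is a contiguous submatrix of $A=Y\otimes X^{\otimes t}$. Its $b$-blocks are windows of $A$ in one residue class modulo $b$, truncated in one of four ways. By Lemma \ref{lem:windows}, $s=\rk_bF_{2i}\le16\rk_bA$. The array $F_{2i}=F_i\otimes F_i$ satisfies \eqref{eq:standing} with $r=1$. Corollary \ref{cor:weak} and Lemma \ref{lem:cramer} give a nonzero $P_i$, supported in $\{0,1\}^2$, with
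\begin{equation}
\label{eq:few}
\nnz(P_iF_i)=O(k^2s^4),
\end{equation}
where $\nnz$ is the number of nonzero entries.

We construct $P_{i-1},\dots,P_0$, all nonzero and supported in $\{0,1\}^2$. Given $P_j$, write $P_jX=\sum_{\alpha\in[0,k)}x^\alpha P_{j,\alpha}^{[k]}$. Each $P_{j,\alpha}$ is supported in $\{0,1\}^2$. Since $F_j=F_{j-1}^{[k]}X$, we have
\begin{equation*}
\nnz(P_jF_j)=\sum_\alpha\nnz(P_{j,\alpha}F_{j-1}).
\end{equation*}
Let $P_{j-1}$ be a nonzero $P_{j,\alpha}$ with the smallest contribution to this sum. The count never increases from $j$ to $j-1$. It is at least halved, unless only one $P_{j,\alpha}$ is nonzero. In that case $P_jX\sim P_{j-1}^{[k]}$, where $\sim$ denotes equality up to a unit.

Suppose that this exception occurs at two consecutive steps $j$ and $j-1$. Then $P_j/P_{j-1}\sim(P_{j-1}/P_{j-2})^{[k]}$. Write $P_{j-1}/P_{j-2}=U/W$ in lowest terms. In two variables, being coprime means having finitely many common zeros in $(\C\setminus\{0\})^2$, so $U^{[k]}$ and $W^{[k]}$ are also coprime. Hence they divide $P_j$ and $P_{j-1}$ respectively. Comparing degrees shows that $U$ and $W$ are units. Thus $P=P_j$ satisfies $PX\sim P^{[k]}$, and $P$ divides $P^{[k^l]}$ for all $l$. By Lemma \ref{lem:binomial}, all its irreducible factors are binomials. As $P$ has degree at most $1$ in each variable, it is associate to one of
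\begin{equation*}
1,\qquad1-\lambda x_1,\qquad1-\lambda x_2,\qquad1-\lambda x_1x_2,\qquad1-\lambda x_1x_2^{-1},\qquad(1-\lambda x_1)(1-\lambda'x_2).
\end{equation*}
In each case, $X\sim P^{[k]}/P$ is trivial, a contradiction.

The count is therefore halved at least $\lfloor i/2\rfloor$ times, and $\nnz(P_iF_i)\ge2^{\lfloor i/2\rfloor}$. Together with \eqref{eq:few} and $i>\log_kb-1$, this proves the claim.
\end{proof}

\section{Conclusion}
\label{se:conclusion}
We have shown that a matrix of size $ab$ with short Kronecker decompositions for two coprime block sizes $a$ and $b$ is a discrete spline. Its order and its number of knots are polynomial in the two ranks and independent of the size. For general block sizes, rectangular ones included, and for tensors of any order, the same holds for the blocks whose size is the least common multiple. A second short decomposition for a coprime size is thus confined to a narrow class of matrices. Within this class, all larger block sizes give short decompositions as well, and for comparable sizes there is a fast matrix-vector product.

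Two questions remain. The order $rs$ is optimal, but the exponent in the number of knots is probably far from it, and the present bounds are informative only for very large matrices. Moreover, all our results concern exact ranks. It would be valuable to know which parts of the structure persist when both decompositions in \eqref{eq:two} hold only up to a small relative error, as they do in preconditioning.

\end{document}
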